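# How far can morphing take a source-seeking swarm from the source?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm that follows the ascending direction of Bautista et al. can be steered by changing its shape. The signal at its centroid keeps increasing, but its distance to the source need not decrease. We study the largest factor by which this distance can grow when the swarm follows the first-order ascending direction and its aspect ratio never exceeds $a$. For Gaussian signals in $\mathbb R^m$, the worst-case factor is exactly $\left(\frac{a+1/a}{2}\right)^{m-1}$. For signals with convex superlevel sets it is still finite, whatever the curvature of the signal and the amount of morphing. In each fixed dimension $m\ge2$, its logarithm has order exactly $a^{2^{m-2}}$ as $a\to\infty$, and in the plane we give its exact value. For every fixed $a>1$, it is triply exponential in the dimension. The upper bounds extend, with a larger effective aspect ratio, to sufficiently compact swarms using the computed direction and to small heading errors.

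## I. Introduction

### A. Motivation and aim

Early formation-based source seekers estimate the gradient of a field with a prescribed shape, such as a circle [3]. The strategy of [1], [2] accepts any non-degenerate shape. To first order, the swarm then moves along $S\nabla\sigma$, where $S$ is its normalized covariance matrix and $\sigma$ is the signal. Stretching the swarm turns this direction, and [1] proposes such morphing as a way to maneuver while approaching the source.

What is guaranteed during a maneuver is that the signal increases. An operator who sets a flight area or a radio range needs a guarantee on distance. We therefore ask: *if a swarm starts at distance one from the source, and its aspect ratio never exceeds $a$, how far away can morphing take it?* We call this factor the overshoot.

### B. Overview of our results

Some hypothesis on the signal is needed, since a ridge can be bent into an arbitrarily long U. We assume quasi-concavity, i.e., convex superlevel sets. This covers Gaussian, log-concave and radially decreasing signals. For a swarm following the first-order direction, the worst-case overshoot is as follows.

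| Swarm | Signals | Overshoot | Result |
|---|---|---|---|
| rigid | quasi-concave | at most $a$ | Remark 1 (standard) |
| morphing | Gaussian | exactly $\left(\frac{a+1/a}{2}\right)^{m-1}$ | Theorem 1 |
| morphing | quasi-concave, $m=2$ | explicit, $\sim\frac a2e^{\pi a/2}$ as $a\to\infty$ | Theorem 2 |
| morphing | quasi-concave, $m$ fixed | $\exp\Theta(a^{2^{m-2}})$ as $a\to\infty$ | Theorem 3 |
| morphing | quasi-concave, $a>1$ fixed | $\exp\exp 2^{(1+o(1))m}$ as $m\to\infty$ | Theorem 4 |

In particular, the answer in three dimensions is $\exp\Theta(a^2)$. The lower bounds use purpose-built log-concave signals with very elongated level sets, and morphing schedules chosen with knowledge of the signal. They limit what can be guaranteed and do not describe a typical mission.

### C. Existing results: comparisons and trade-offs

An isotropic swarm ($a=1$) follows the gradient. Gradient curves of quasi-concave functions are self-contracted, so they have no overshoot. The literature on them studies their length [4]–[7]. A rigid swarm reduces to this case by a linear change of coordinates.

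A morphing swarm is a variable-metric gradient flow. The standard way to keep such methods bounded is variable-metric quasi-Fejér monotonicity [8], which requires summable one-sided changes of the metric. The resulting bound deteriorates as morphing accumulates. Our bounds depend only on the instantaneous aspect ratio.

Our paths, reversed in time, have the cone property of [9]. That work takes bounded curves and asks whether their length is finite, whereas boundedness is our question.

The closest planar result is [10]. It finds the largest ratio of length to endpoint distance for curves whose remaining part always lies in a wedge of fixed angle less than $\pi$. The logarithmic spirals of Section V, and their use as barriers, come from that line of work, and Theorem 2 should be read as its counterpart for swarms. For $m\ge3$, we know of no published overshoot bound that depends only on $m$ and $a$.

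Finally, realizing a prescribed curve with a convex potential is an idea from [11], [12]. We prove the elementary version that we need.

### D. Organization

Section II formulates the problem, and Section III reduces it to a question about curves. Section IV treats Gaussian signals. Sections V and VI treat quasi-concave signals in the plane and in any dimension. Section VII covers the computed direction and unicycles, and Section VIII concludes. Three technical proofs are in the Appendix.

## II. Preliminaries and problem formulation

### A. Generic notation

The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\dots,e_m$, and $\log$ is the natural logarithm. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. Throughout, $m\ge2$.

### B. Robot dynamics and deployment

We use the setting of [1], with any fixed number $N>m$ of robots. Robot $i$ is at $p_c+x_i\in\mathbb R^m$, where $p_c$ is the centroid. For the deployment $x=(x_1,\dots,x_N)$, let
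$$D=\max_i\|x_i\|,\qquad S(x)=\frac1{ND^2}\sum_{i=1}^Nx_ix_i^\top .$$

**Definition 1.** The *aspect ratio* of a non-degenerate deployment is $\sqrt{\lambda_{\max}(S)/\lambda_{\min}(S)}$. An *$a$-morphing* is a Lipschitz family $x(t)$ of non-degenerate deployments with aspect ratio at most $a$.

The computed direction and its first-order part are
$$L_\sigma=\frac1{ND^2}\sum_{i=1}^N\sigma(p_c+x_i)x_i,\qquad L^1_\sigma=S(x)\nabla\sigma(p_c).$$
The morphing velocities $\dot x_i$ sum to zero. Until Section VII, the centroid obeys
$$\dot p_c=\frac{L^1_\sigma(p_c,x(t))}{\|L^1_\sigma(p_c,x(t))\|}.\tag{1}$$

### C. The scalar field and problem statement

**Definition 2.** A *signal* is a positive $C^2$ function $\sigma$ that vanishes at infinity, has bounded derivatives up to order two, and whose only critical point is its maximizer $p_\sigma$. It is *quasi-concave* if all its superlevel sets are convex. It is *Gaussian* if $\sigma(p)=\exp\big(-(p-p_\sigma)^\top Q(p-p_\sigma)\big)$ with $Q$ symmetric positive definite.

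Write $\nu=\nabla\sigma/\|\nabla\sigma\|$. Quasi-concavity gives, for $p\neq p_\sigma$,
$$\sigma(q)\ge\sigma(p)\quad\Longrightarrow\quad\nu(p)^\top(q-p)\ge0.\tag{2}$$

**Problem 1 (Overshoot).** Determine
$$\Omega_m(a):=\sup\frac{\|p_c(T)-p_\sigma\|}{\|p_c(0)-p_\sigma\|},$$
where the supremum is over all quasi-concave signals, all $a$-morphings, and all solutions of (1) on intervals $[0,T]$ that avoid the source. Determine also its restriction $\Omega_m^{\rm G}(a)$ to Gaussian signals.

## III. Morphing and ascending paths

To each $a\ge1$ we associate an angle $\theta\in[0,\pi/2)$ by
$$c:=\cos\theta=\frac{2a}{1+a^2},\qquad \tau:=\tan\theta=\frac12\Big(a-\frac1a\Big).$$
Then $1/a\le c\le2/a$ and $a^2=(1+\sin\theta)/(1-\sin\theta)$.

**Definition 3.** A Lipschitz path $p:[0,T]\to\mathbb R^m\setminus\{p_\sigma\}$ of unit speed is *$\theta$-ascending* if $\nu(p)^\top\dot p\ge c$ almost everywhere.

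The signal increases strictly along such a path. All our upper bounds will be proved for every $\theta$-ascending path.

**Proposition 1 (What morphing can do).** *Every solution of (1) under an $a$-morphing is $\theta$-ascending. Conversely, every $\theta$-ascending path with Lipschitz velocity solves (1) under some $a$-morphing.*

*Proof.* The first claim is the Kantorovich inequality. If $\lambda_\pm$ are the extreme eigenvalues of $S$, then $(S-\lambda_-I)(S-\lambda_+I)\preceq0$, so
$$(\lambda_-+\lambda_+)\,\nu^\top S\nu\ \ge\ \|S\nu\|^2+\lambda_-\lambda_+\ \ge\ 2\sqrt{\lambda_-\lambda_+}\,\|S\nu\|.$$

For the converse, set
$$B(t)=I+\dot p\dot p^\top-\nu\nu^\top .\tag{3}$$
Then $B\nu=(\dot p^\top\nu)\dot p$. The extreme eigenvalues of $B$ are $1\pm\sin\vartheta$, where $\vartheta\le\theta$ is the angle between $\dot p$ and $\nu$. Hence $B$ has condition number at most $a^2$.

Choose $m$ orthonormal vectors of $\mathbb R^N$ orthogonal to the all-one vector, and use them as the coordinates of a deployment $x^*$. This deployment is isotropic, so $x_i(t)=B(t)^{1/2}x_i^*$ satisfies $S(x(t))\propto B(t)$. ∎

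For lower bounds, the next result lets us draw the path first and find the signal afterwards.

**Proposition 2 (Realization).** *Let $p:[0,T]\to\mathbb R^m$ be a regular curve whose unit tangent is Lipschitz in arc length. Suppose that a point $z$ and a continuous nonzero vector $n(t)$ satisfy, for all $t$,*

1. *$n(t)^\top(p(s)-p(t))>0$ for all $s>t$;*
2. *$n(t)^\top(z-p(t))>0$;*
3. *the angle between $n(t)$ and the tangent at $p(t)$ is less than $\theta$.*

*Then $p$, parametrized by arc length, solves (1) for some $a$-morphing and some log-concave signal with source $z$.*

*Proof.* See Appendix A. ∎

**Remark 1.** If $S$ is constant, then (2) with $q=p_\sigma$ shows that $(p_c-p_\sigma)^\top S^{-1}(p_c-p_\sigma)$ is nonincreasing. A rigid swarm therefore has overshoot at most $a$. The same computation with the Euclidean norm gives $\Omega_m(1)=1$. In the proofs below we may assume $a>1$.

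## IV. Gaussian signals

A Gaussian signal makes the dynamics linear up to a change of time. This allows us to bound the adjoint system one eigendirection at a time.

**Theorem 1.** *For all $m\ge2$ and $a\ge1$,*
$$\Omega_m^{\rm G}(a)=c^{-(m-1)}=\Big(\frac{a+1/a}{2}\Big)^{m-1}.$$

*Proof.* **Upper bound.** Choose coordinates with $p_\sigma=0$ and $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, where $\lambda_1\ge\dots\ge\lambda_m>0$. By (3), a $\theta$-ascending path satisfies
$$\dot p=-A(t)Qp,\tag{4}$$
where $A$ is bounded, measurable, symmetric and positive definite, with condition number at most $a^2$.

Let $y$ solve $\dot y(t)=-QA(T-t)y(t)$ with $y(0)=p(T)$. Then $y(T-t)^\top p(t)$ is constant, so $\|p(T)\|^2=y(T)^\top p(0)$. It suffices to prove $\|y(T)\|\le c^{-(m-1)}\|y(0)\|$.

Let $y_{\le k}$ be the projection of $y$ on the first $k$ coordinates, and let $y_{>k}=y-y_{\le k}$. Define
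$$U_k=\sum_{i\le k}\frac{y_i^2}{\lambda_i},\qquad W_k=\lambda_kU_k+\|y_{>k}\|^2 .$$
Then $W_1=\|y\|^2$ and, for $k<m$,
$$W_k=W_{k+1}+(\lambda_k-\lambda_{k+1})U_k,\qquad \lambda_kU_k\le\|y_{\le k}\|^2,\qquad \|y_{>k}\|^2\le W_{k+1}.\tag{5}$$

We have $\dot U_k=-2y_{\le k}^\top Ay$, and the angle between $Ay$ and $y$ is at most $\theta$. If $\|y_{\le k}\|\ge\tau\|y_{>k}\|$, the angle between $y$ and $y_{\le k}$ is at most $\pi/2-\theta$. In that case $\dot U_k\le0$. In particular, $W_m$ is nonincreasing.

Suppose that $W_{k+1}(t)\le\Gamma W_{k+1}(0)$ on $[0,T]$, with $\Gamma\ge1$. By (5), $\lambda_kU_k$ cannot increase while it exceeds $\tau^2\Gamma W_{k+1}(0)$. At each time $t$ there are therefore two possibilities.

- If $U_k(t)\le U_k(0)$, then (5) gives $W_k(t)\le\Gamma W_k(0)$.
- Otherwise $\lambda_kU_k(t)\le\tau^2\Gamma W_{k+1}(0)$, and (5) gives $W_k(t)\le(1+\tau^2)\Gamma W_{k+1}(0)$.

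In both cases $W_k(t)\le c^{-2}\Gamma W_k(0)$. Downward induction on $k$ proves the bound.

**Lower bound.** Define unit vectors $z_m=e_m$ and, for $k<m$,
$$z_k=\sin\theta\,e_k+\cos\theta\,z_{k+1},\qquad v_k=\cos\theta\,e_k-\sin\theta\,z_{k+1}.$$
The matrix $B_k=I+v_kv_k^\top-e_ke_k^\top$ has spectrum in $[1-\sin\theta,1+\sin\theta]$. It fixes $e_1,\dots,e_{k-1}$, and $B_ke_k=c\,v_k$.

Take $Q=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{m-1})$. Run (4) with $A=B_k$ for a time $s\epsilon^{1-k}$, successively for $k=1,\dots,m-1$. Let $\epsilon\to0$ and then $s\to\infty$. The $k$-th transition matrix converges, and on $\operatorname{span}(e_k,\dots,e_m)$ its limit is the projection along $v_k$ onto $\operatorname{span}(e_{k+1},\dots,e_m)$. This projection sends $z_k$ to
$$z_k-\tau v_k=c^{-1}z_{k+1}.$$
Starting from $z_1$, the endpoint thus tends to $c^{-(m-1)}e_m$.

Interpolating linearly between consecutive $B_k$ over short intervals preserves the spectral bounds and moves the endpoint arbitrarily little. After reparametrization by arc length, Proposition 1 applies. ∎

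## V. Quasi-concave signals in the plane

In the plane, a swarm can move away from a point of higher signal only by going around it.

**Lemma 1.** *Let $\sigma$ be a quasi-concave signal on $\mathbb R^2$, let $p$ be $\theta$-ascending on $[t_1,t_2]$, and let $\sigma(z)>\sigma(p(t_2))$. Write $p-z=re^{\mathrm i\phi}$ with $\phi$ continuous. Then $r$ is nonincreasing along the visits of $p$ to any one ray from $z$, and*
$$r(t_2)\le r(t_1)\,e^{\tau|\phi(t_2)-\phi(t_1)|}.$$

*Proof.* If $t<s$, then $p(t)$ cannot lie on the segment from $z$ to $p(s)$, because both endpoints have larger signal. This proves the first claim.

By (2), the angle between $\dot p$ and $p-z$ is at least $\pi/2-\theta$. Hence $\frac{d}{dt}\log r\le\tau|\dot\phi|$.

Assume by symmetry that $\phi(t_2)\ge\phi(t_1)$. Let $t^*$ be the first time at which $\phi=\phi(t_2)$, so that $r(t_2)\le r(t^*)$. On $[t_1,t^*]$, let $\Phi$ be the running maximum of $\phi$. The set $\{\phi<\Phi\}$ is a union of open intervals, and $\phi$ takes the same value at both ends of each. These intervals make a nonpositive contribution to the increment of $\log r$. On the complement, $\dot\phi=\dot\Phi\ge0$ almost everywhere, and integration proves the second claim. ∎

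**Theorem 2.** *For all $a\ge1$,*
$$\frac1{\Omega_2(a)}=\min_{0\le\psi\le\pi/2}\Big|1-(1+e^{-\pi\tau})e^{(\mathrm i-\tau)\psi}\Big|.\tag{6}$$
*In particular, $\Omega_2(a)\sim\frac a2e^{\pi a/2}$ as $a\to\infty$.*

*Proof.* Let $\mu$ be the right side of (6), and let $b=e^{-\pi\tau}$. Taking $\psi=0$ shows that $\mu\le b\le1$.

**Upper bound.** Normalize so that $p_\sigma=0$ and $p(T)=1$. We show that $|p(0)|\ge\mu$. By quasi-concavity, $p(t)\notin[0,1]$ for $t<T$. Let $t_1$ be the first time at which $p$ is real. If $p(t_1)\ge1$, then Lemma 1 with $z=0$ gives $|p(0)|\ge b$.

Otherwise $p(t_1)<0$. Let $t_2$ be the last time on the negative axis. Lemma 1 with $z=0$ gives $|p(t_1)|\ge|p(t_2)|\ge b$.

After a reflection, $p([0,t_1])$ lies in the closed lower half-plane, so $p(0)=1-Re^{\mathrm i\psi}$ with $0\le\psi\le\pi$. Lemma 1 with $z=1$ gives $Re^{\tau\psi}\ge1+b$. If $\psi\ge\pi/2$, then $|p(0)|\ge1$. If not, the function $Re^{\tau\psi}$ is continuous along the segment from $0$ to $p(0)$ and equals $1$ at $0$. It takes the value $1+b$ somewhere on that segment, so $|p(0)|\ge\mu$.

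**Lower bound.** Consider the curve
$$q(\phi)=\begin{cases}e^{(\mathrm i-\tau)\phi},&0\le\phi\le\pi,\\ 1-(1+b)e^{(\mathrm i-\tau)(\phi-\pi)},&\pi\le\phi\le3\pi/2,\end{cases}$$
traversed with $\phi$ decreasing, and let $n(\phi)=-\mathrm ie^{\mathrm i\phi}$. We have $q'(\phi)=\varrho(\phi)(\mathrm i-\tau)e^{\mathrm i\phi}$ with $\varrho$ bounded between positive constants. The unit tangent is therefore Lipschitz and makes the angle $\theta$ with $n$. For $\phi'<\phi$,
$$n(\phi)^\top\big(q(\phi')-q(\phi)\big)=\frac1c\int_{\phi'}^{\phi}\varrho(s)\cos(\phi-s-\theta)\,ds .$$
As $\phi'$ decreases from $\phi$ to $0$, this quantity first increases strictly and then possibly decreases strictly. At $\phi'=0$ it equals $\max(\sin\phi,0)\ge0$. Hence it is positive for $0<\phi'<\phi$. Also, $n(\phi)^\top(0-q(\phi))=\max(-\sin\phi,0)\ge0$.

Let $\psi^*$ attain the minimum in (6). Take the arc $2\epsilon\le\phi\le\pi+\psi^*$ and the source $z=\epsilon q(\epsilon)$. They satisfy conditions 1 and 2 of Proposition 2, and condition 3 for every larger angle. Their overshoot tends to $1/\mu$ as $\epsilon\to0$. Applying this construction to angles that increase to $\theta$ proves the lower bound, since $\mu$ is continuous in $\tau$.

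**Asymptotics.** At the minimizer, $|e^{(\mathrm i-\tau)\psi^*}-1|\le2b$, so $|(\mathrm i-\tau)\psi^*|=O(b)$. Linearizing the exponential gives $\mu=bc+O(b^2)$. ∎

**Example 1.** For aspect ratios $2$, $3$ and $10$ in the plane, the Gaussian overshoots are $5/4$, $5/3$ and $5.05$. Formula (6) gives approximately $13.4$, $110$ and $2.9\times10^7$.

## VI. Quasi-concave signals in any dimension

For $m\ge3$, a path can circle a ray from the source many times without repeating a direction, so the argument of Lemma 1 fails. We look instead at the path in perspective, as seen from the source. Each time the distance is multiplied by four, a definite amount of ascent takes place while the image of the path moves a bounded distance. We show that convex constraints cannot supply this ascent indefinitely.

### A. Two technical results

Fix $h>0$, an integer $J\ge1$, and positive numbers $b_1,\dots,b_{J+1}$ with $b_{j+1}\le b_j/4$.

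**Definition 4.** A *ladder* in dimension $d\ge0$ is a sequence of convex functions of $(y,\zeta)\in\mathbb R^d\times[b_{J+1},\infty)$ with
$$\|y\|_1=f_0\le f_1\le\dots\le f_K\le\|y\|_1+h.$$
A *walk* is a sequence $X_k=(y_k,\zeta_k)$, $1\le k\le K$, divided into $J$ nonempty consecutive blocks, such that:

- $\sum_{k<K}\|y_{k+1}-y_k\|_1\le hJ$;
- within block $j$, the numbers $\zeta_k$ lie in $[b_j,2b_j]$ and have total variation at most $2b_j$.

The *gain* of the ladder along the walk is $G(f)=\sum_{k=1}^K\big[f_k(X_k)-f_{k-1}(X_k)\big]$.

The variable $\zeta$ will be an inverse distance to the source. The point of the next lemma is that this variable does not count in the exponent.

**Lemma 2 (The gain is sublinear).** *Every ladder and walk in dimension $d$ satisfy*
$$G(f)\le\beta_d\,h\,J^{1-2^{-d}},$$
*where $\beta_d$ depends only on $d$, and $\log\beta_d=O(d\log d)$ as $d\to\infty$.*

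*Proof.* See Appendix B. ∎

The lower bounds come from lifting the following curve to a cone.

**Lemma 3.** *Let $d\ge0$, $0<\delta\le1$ and $T=128\,\delta^{-2^d}$. There are smooth maps $\gamma,\eta:[0,T]\to\mathbb R^{d+1}$ and $r_0\in(0,1]$ such that $\|\gamma\|\le1$, $\|\dot\gamma\|\le1$, $\|\eta\|\le2$, and*
$$\eta(t)^\top\big(\gamma(s)-\gamma(t)\big)\ge\frac{\delta}{256}\min(s-t,r_0)\qquad(s\ge t).\tag{7}$$

*Proof.* See Appendix C. ∎

### B. Solution to the overshoot problem

**Theorem 3.** *There are constants $C_m$, with $\log C_m=O(m\log m)$, such that for every $m\ge2$,*
$$\Big(\frac a{4096}\Big)^{2^{m-2}}\le\ \log\Omega_m(a)\ \le\ (C_ma)^{2^{m-2}}.$$
*The upper bound holds for all $a\ge1$, and the lower bound for $a\ge4096$.*

*Proof.* For the upper bound, let $p$ be $\theta$-ascending, with $p_\sigma=0$ and $\|p(0)\|_\infty=1$.

**Step 1: one arc per scale.** Let $J_0$ be the largest integer with $4^{J_0}\le\max_t\|p(t)\|_\infty$. The overshoot is at most $\sqrt m\,4^{J_0+1}$, so it suffices to bound $J_0$. We may assume $J_0>2m$.

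For $1\le l\le J_0$, let $t_l$ be the first time at which $\|p\|_\infty=4^l$. Since the speed is one, the intervals $I_l=[t_l-4^l/2,\,t_l]$ are disjoint and lie in $[0,T]$.

Write $p=(\bar p,\varrho)\in\mathbb R^{m-1}\times\mathbb R$. After a signed permutation of coordinates, there are indices $l_1<\dots<l_{J+1}$, with $J+1\ge J_0/(2m)$, such that $\varrho(t_{l_j})=4^{l_j}$. Put $b_j=4^{-l_j}$ and use the perspective coordinates
$$Y=\bar p/\varrho,\qquad\zeta=1/\varrho .$$
On $I_{l_j}$ we have $\zeta\in[b_j,2b_j]$, $\|Y\|_\infty\le2$, $|\dot\zeta|\le4b_j^2$ and $\|\dot Y\|_\infty\le6b_j$. This interval has length $1/(2b_j)$. Thus the total variation of $\zeta$ on it is at most $2b_j$, and that of each coordinate of $Y$ is at most $3$. Let $(Y^*,b_{J+1})$ be the image of $p(t_{l_{J+1}})$.

**Step 2: convex constraints.** Cut $I_{l_1},\dots,I_{l_J}$ into short intervals $[s_k^-,s_k^+]$, numbered chronologically. Let $(Y_k,\zeta_k)$ be the image of $p(s_k^-)$, and let $\nu_k=(\bar\nu_k,\nu_k')=\nu(p(s_k^+))$. Define
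$$\ell_k(Y,\zeta)=\nu_k^\top p(s_k^+)\,\zeta-\bar\nu_k^\top Y-\nu_k' .$$
At the image of a point $q$, this equals $\zeta\,\nu_k^\top(p(s_k^+)-q)$. By (2), $\ell_k$ is nonincreasing in $\zeta$, and it is nonpositive at $(Y^*,b_{J+1})$ and at every $(Y_{k'},\zeta_{k'})$ with $k'>k$.

Since $\nu\circ p$ is uniformly continuous, a sufficiently fine subdivision gives
$$\Delta_k:=\ell_k(Y_k,\zeta_k)\ge\frac c2\,\zeta_k\,(s_k^+-s_k^-)>0,\qquad\sum_k\Delta_k\ge\frac{cJ}4.$$
Moreover $\bar\nu_k\ne0$, since otherwise $\Delta_k\le\ell_k(Y^*,b_{J+1})\le0$.

**Step 3: a ladder in dimension $m-2$.** Classify the indices $k$ by the position and sign of an entry of $\bar\nu_k$ of largest modulus. Some class $\mathcal K$ has $\sum_{k\in\mathcal K}\Delta_k\ge cJ/(8m)$. After a signed permutation, this entry is the last one and is positive. Call it $\kappa_k\in(0,1]$.

Write $Y-Y^*=(y,w)\in\mathbb R^{m-2}\times\mathbb R$. For $k\in\mathcal K$,
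$$\ell_k/\kappa_k=\varphi_k(y,\zeta)-w,$$
where $\varphi_k$ is affine, has slopes in $[-1,1]$ with respect to $y$, is nonincreasing in $\zeta$, and satisfies $\varphi_k(0,b_{J+1})\le0$. Hence $\varphi_k\le\|y\|_1$ for $\zeta\ge b_{J+1}$. With $h=7m$, the functions
$$f_k=\max\Big\{\|y\|_1,\ \ h+\varphi_{k'}\ \ (k'\in\mathcal K,\ k'\le k)\Big\}$$
form a ladder. The points $X_k=(y_k,\zeta_k)$ form a walk, because each coordinate of $Y$ varies by at most $3$ within an arc and at most $4$ between arcs.

We have $\|y_k\|_1+|w_k|\le h$, and $\varphi_{k'}(X_k)\le w_k$ for $k'\in\mathcal K$ with $k'<k$. Therefore $f_{k-1}(X_k)\le h+w_k$. For $k\in\mathcal K$, we also have $f_k(X_k)\ge h+w_k+\Delta_k$. Lemma 2 yields
$$\frac{cJ}{8m}\le G(f)\le7m\,\beta_{m-2}\,J^{1-2^{-(m-2)}}.$$
Thus $J\le(56m^2\beta_{m-2}\,a)^{2^{m-2}}$. Since $J_0\le2m(J+1)$, the upper bound follows.

**Step 4: the lower bound.** Take $\gamma,\eta$ from Lemma 3 with $d=m-2$. For $\kappa>0$ and $0\le t\le T/2$, define
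$$p(t)=e^{\kappa t}\big(\gamma(t),1\big),\qquad n(t)=\big(\eta(t),-\eta(t)^\top\gamma(t)\big),\qquad z=\big(\gamma(T),1\big).\tag{8}$$
Then $n(t)^\top p(t)=0$, and
$$n(t)^\top p(s)=e^{\kappa s}\eta(t)^\top\big(\gamma(s)-\gamma(t)\big),\qquad n(t)^\top z=\eta(t)^\top\big(\gamma(T)-\gamma(t)\big).$$
So conditions 1 and 2 of Proposition 2 hold. Furthermore,
$$\frac{\|p(T/2)-z\|}{\|p(0)-z\|}\ge\frac{e^{\kappa T/2}-1}{2}.\tag{9}$$

Choose $\kappa=1$ and $\delta=4096/a$. By (7), $n^\top\dot p\ge e^t\delta/256$, while $\|n\|\,\|\dot p\|\le2\sqrt2(1+\sqrt2)e^t<8e^t$. The cosine between $n$ and $\dot p$ therefore exceeds $\delta/2048=2/a\ge c$, which is condition 3. The logarithm of the right side of (9) is at least $\delta^{-2^{m-2}}$. ∎

In high dimension, a large aspect ratio is unnecessary. Although $\Omega_m(1)=1$, any fixed anisotropy gives triply exponential growth.

**Theorem 4.** *For every fixed $a>1$,*
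$$\lim_{m\to\infty}\frac1m\log_2\log\log\Omega_m(a)=1 .$$

*Proof.* Theorem 3 bounds the upper limit by $1$. For the lower limit, we add a fixed number of rapidly rotating coordinates that improve the angle.

Fix $0<\kappa\le1/2$ and an integer $k>512/\kappa^2$. Take $\gamma,\eta,r_0$ from Lemma 3 with $\delta=1/2$ and $d=m-2k-2$. Put $\omega_j=2^{j+1}/r_0$ and
$$\Xi(t)=k^{-1/2}\big(e^{\mathrm i\omega_jt}/\omega_j\big)_{j=1}^k\in\mathbb R^{2k}.$$
Then $\|\dot\Xi\|=1$, $\|\Xi\|\le1/4$ and $\dot\Xi^\top\Xi=0$. For $r>0$,
$$\dot\Xi(t)^\top\big(\Xi(t+r)-\Xi(t)\big)=\frac1k\sum_{j=1}^k\frac{\sin\omega_jr}{\omega_j}\ge-\frac1k\min(r,r_0).$$
Indeed, a negative term has $1/\omega_j<r/\pi$, and the numbers $1/\omega_j$ decrease geometrically from $r_0/4$ with ratio $1/2$.

Let $\tilde\gamma=(\Xi,\kappa\gamma)$ and $\tilde\eta=(\dot\Xi,\kappa\eta)$. By (7) and the choice of $k$, we have $\tilde\eta(t)^\top(\tilde\gamma(s)-\tilde\gamma(t))>0$ for $s>t$. Also $\|\tilde\gamma\|\le1$. Use this pair in (8). Conditions 1 and 2 hold as before, and
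$$n^\top\dot p\ge e^{\kappa t},\qquad\|n\|\le1+2\kappa^2,\qquad\|\dot p\|\le(1+3\kappa)e^{\kappa t}.$$
Since $c<1$, condition 3 holds for some $\kappa$ that depends only on $a$. Now (9) gives
$$\Omega_m(a)\ge\tfrac12\Big(\exp\big(64\kappa\,2^{2^{m-2k-2}}\big)-1\Big),$$
with $\kappa$ and $k$ independent of $m$. ∎

## VII. The computed direction and unicycle robots

Let $2M$ bound the norm of the Hessian of $\sigma$. We use [1, Proposition 1], which states that $\|L_\sigma-L^1_\sigma\|\le MD$.

**Corollary 1.** *Consider quasi-concave signals and $a$-morphings.*

1. *If the swarm follows $L_\sigma/\|L_\sigma\|$ and $D$ may be taken arbitrarily small, all the lower bounds above remain valid.*
2. *If it follows $L_\sigma/\|L_\sigma\|$ and $MD\le\frac12\lambda_{\min}(S)\|\nabla\sigma(p_c)\|$ on $[0,T]$, the upper bounds hold with $a$ replaced by $6a$.*
3. *If all robots move at unit speed with headings within an angle $\vartheta<\pi/2-\theta$ of $L^1_\sigma$, the upper bounds hold with $\theta$ replaced by $\theta+\vartheta$.*

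*Proof.* For claim 1, fix a signal and a morphing from a lower bound, and scale the deployment by a factor tending to zero. This leaves $L^1_\sigma$ unchanged, while $L_\sigma-L^1_\sigma\to0$ uniformly. The right side of (1) is Lipschitz in $p_c$ near the compact reference path. Grönwall's inequality then gives convergence of the trajectories.

For claim 2, the hypothesis gives $\nu^\top L_\sigma\ge\frac12\nu^\top L^1_\sigma$ and $\|L_\sigma\|\le\frac32\|L^1_\sigma\|$. The cosine between $L_\sigma$ and $\nu$ is thus at least $c/3\ge2/(6a)$, which is at least the cosine associated with $6a$.

For claim 3, the centroid velocity is nonzero and lies in the convex cone of half-angle $\vartheta$ around $L^1_\sigma$. Parametrized by arc length, the path is $(\theta+\vartheta)$-ascending. ∎

## VIII. Conclusion

For quasi-concave signals, a bound on the aspect ratio confines a swarm that follows the first-order direction to a ball around the source. The radius of this ball is a multiple of the initial distance that depends only on the aspect ratio and the dimension. For Gaussian signals the best multiple is $((a+1/a)/2)^{m-1}$. For general quasi-concave signals it is exponential in $a$ in the plane and in $a^2$ in space. Strong morphing therefore comes with a useful distance guarantee only when more is known about the level sets than their convexity.

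For $m\ge3$ we have found the order of $\log\Omega_m(a)$ but not its leading constant. We have also not treated the transients of the distributed estimators of [1].

## Appendix

### A. Proof of Proposition 2

Parametrize by arc length and normalize $n$. By uniform continuity, there are $c'>c$ and $r>0$ such that $n(t')^\top\dot p(t)\ge c'$ whenever $0\le t-t'\le r$. By compactness, there is $\mu>0$ such that
$$n(t)^\top(z-p(t))\ge\mu,\qquad n(t)^\top(p(s)-p(t))\ge\mu\quad(s\ge t+r).$$
Choose nodes $0=t_0<\dots<t_K=T$ with spacing at most $\min(r,\mu/2)$. Put $\ell_k(q)=\mu-n(t_k)^\top(q-p(t_k))$ and
$$F(q)=\sum_{k=0}^K\epsilon^k\max(\ell_k(q),0)^3+\epsilon^{K+1}\|q-z\|^2 .$$
The function $F$ is $C^2$ and strongly convex, with minimizer $z$, and its derivatives grow polynomially. Hence $\sigma=e^{-F}$ is a log-concave signal with source $z$.

Given $t$, let $t_l$ be the last node not exceeding $t$. Uniformly in $t$, as $\epsilon\to0$,
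$$-\nabla F(p(t))=\sum_{k\le l}w_k\,n(t_k)+O(\epsilon^{l+1}),\qquad w_k=3\epsilon^k\max(\ell_k(p(t)),0)^2 .$$
Here $w_k=0$ if $t_k\le t-r$, and $w_l\ge\frac34\mu^2\epsilon^l$. With $W=\sum_{k\le l}w_k$, it follows that
$$-\nabla F^\top\dot p\ge(c'-O(\epsilon))W,\qquad\|\nabla F\|\le(1+O(\epsilon))W.$$
For small $\epsilon$ the path is $\theta$-ascending, and Proposition 1 supplies the morphing. ∎

### B. Proof of Lemma 2

Convexity and the upper bound in Definition 4 imply that each $f_k$ is nonincreasing in $\zeta$, and that its subgradients in $y$ lie in $[-1,1]^d$. Put $E_d=hJ^{1-2^{-d}}$ and
$$V(f)=\sum_{k<K}\big|f_k(y_k,\zeta_k)-f_k(y_k,\zeta_{k+1})\big|.$$
For any functions $q_k$ with $q_0=0$, summation by parts gives
$$G(q)=q_K(X_K)+\sum_{k<K}\big[q_k(X_k)-q_k(X_{k+1})\big].\tag{10}$$
In dimension $0$, this gives $G(f)\le h+V(f)$.

**Step 1: removing one coordinate.** Let $d\ge1$ and $r=\lceil J^{2^{-d}}\rceil$. Let $v$ range over the $r+1$ equally spaced points of $[-1,1]$, endpoints included. Write $y_{-i}$ for $y$ without its $i$-th coordinate, and define
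$$f_k^{i,v}(y_{-i},\zeta)=\inf_{y_i}\big[f_k(y,\zeta)-vy_i\big],\qquad g_k=\max_{i,v}\big[vy_i+f_k^{i,v}\big].$$
Each $f^{i,v}$ is a ladder in dimension $d-1$, and deleting a coordinate from a walk leaves a walk. The sequence $g$ is a ladder in dimension $d$, with $0\le f_k-g_k\le h$. Since all increments are nonnegative,
$$G(g)\le\sum_{i,v}G(f^{i,v}).$$

We claim that $f_k-g_k$ is $(2/r)$-Lipschitz in $y$ for the norm $\|\cdot\|_1$. Fix $k$ and $\zeta$, and a point $y$ where both functions are differentiable. Their tangent affine functions at $y$ both lie below $f_k$.

Suppose that their $i$-th slopes differ by more than $2/r$. Then a proper convex combination $\varphi$ of the two tangents has $i$-th slope equal to a grid value $v$. Since $\varphi\le f_k$, we get $\varphi\le vy_i+f_k^{i,v}\le g_k$. But $\varphi(y)\ge g_k(y)$, so the slope of $\varphi$ is a second subgradient of $g_k$ at $y$, a contradiction. Thus $\|\nabla_y(f_k-g_k)\|_\infty\le2/r$ almost everywhere, which proves the claim.

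Apply (10) to $q=f-g$, changing first $\zeta$ and then $y$ in each step. This gives
$$G(f-g)\le h+\frac2r\,hJ+V(f)+V(g).$$
Since $r+1\le3J^{2^{-d}}$, we obtain
$$G(f)\le3E_d+V(f)+V(g)+3d\,J^{2^{-d}}\max_{i,v}G(f^{i,v}).\tag{11}$$
Note that $J^{2^{-d}}E_{d-1}=E_d$.

**Step 2: ladders that do not depend on $\zeta$.** For these ladders $V=0$, and Step 1 preserves the property. Induction on (11) gives
$$G(f)\le\alpha_dE_d,\qquad\alpha_0=1,\quad\alpha_d=3+3d\,\alpha_{d-1}.\tag{12}$$
This holds along any points $y_k$ of total variation at most $hJ$.

**Step 3: the cost of moving $\zeta$.** Let $f$ be any ladder, and let $k_j$ be the last index of block $j$. Put $F_j(y)=f_{k_j}(y,b_{j+1})$ for $1\le j\le J$, and $F_0=F_{-1}=\|y\|_1$. These functions increase with $j$. For $k$ in block $j$,
$$F_{j-2}(y)\le f_k(y,\zeta)\le F_j(y)\qquad(b_{j+1}\le\zeta\le2b_j).$$

Let $\omega_j$ be the maximum of $(F_j-F_{j-2})(y_k)$ over block $j$, attained at $\bar y_j$. The function $f_k(y_k,\cdot)$ is convex and nonincreasing. On $[b_j,2b_j]$, its Lipschitz constant is therefore at most $\omega_j/(b_j-b_{j+1})\le4\omega_j/(3b_j)$. The steps within block $j$ contribute at most $8\omega_j/3$ to $V(f)$, and the step to the next block contributes at most $\omega_j$. Hence
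$$V(f)\le4\sum_{j=1}^J\Big[(F_j-F_{j-1})(\bar y_j)+(F_{j-1}-F_{j-2})(\bar y_j)\Big]\le8\alpha_dE_d .$$
The last inequality is (12), applied to the ladders $(F_j)$ and $(F_{j-1})$ along the points $\bar y_j$.

The same bound holds for $V(g)$. Induction on (11) now proves the lemma with
$$\beta_0=9,\qquad\beta_d=3+16\alpha_d+3d\,\beta_{d-1}.\qquad∎$$

### C. Proof of Lemma 3

**Step 1: one oscillating coordinate.** Let $0<\epsilon\le1/8$. Let $\xi$ be the triangle wave $\operatorname{dist}(t,2\mathbb Z)$, mollified with a nonnegative kernel supported in $[-\epsilon,\epsilon]$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ within distance $2\epsilon$ of $\mathbb Z$ and to $0$ beyond distance $3\epsilon$. Its mean satisfies $\bar\chi\le6\epsilon$. Define
$$u=\xi-\epsilon\dot\xi,\qquad w(t)=\tfrac12\xi(t)^2+2\epsilon\int_0^t(\chi-\bar\chi).$$
These functions are $2$-periodic, with $|\xi|,|\dot\xi|\le1$ and $|u|,|\dot w|\le2$. We claim that, for $r=s-t\ge0$,
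$$w(s)-w(t)-u(t)\big(\xi(s)-\xi(t)\big)\ge\epsilon\min(r,\epsilon)-16\epsilon^2\min(r,2).\tag{13}$$

With $\Delta=\xi(s)-\xi(t)$, the left side equals
$$\Big[\tfrac12\Delta^2+\epsilon\dot\xi(t)\Delta\Big]+2\epsilon\int_t^s\chi-2\epsilon\bar\chi r .$$
If $[t,s]$ stays farther than $\epsilon$ from $\mathbb Z$, then $\dot\xi$ is constant and equal to $\pm1$ there, so the bracket is at least $\epsilon r$. Otherwise $\int_t^s\chi\ge\min(r,\epsilon)$, while the bracket is at least $-\epsilon\min(r,\epsilon)$.

In both cases the left side of (13) is at least $\epsilon\min(r,\epsilon)-12\epsilon^2r$. This proves (13) for $r\le2$. For $r>2$, periodicity in $s$ gives the lower bound $-24\epsilon^2$, which also suffices.

**Step 2: stacking the coordinates.** Each new coordinate will cancel the negative term of the previous one. Put $\epsilon_i=\delta^{2^{i-1}}/64$, so that $\epsilon_{i+1}=64\epsilon_i^2$. Choose time scales with $\epsilon_{i+1}T_{i+1}=2T_i$. Using Step 1 with $\epsilon=\epsilon_i$, set
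$$\xi_i(t)=2^{-i}T_i\,\xi(t/T_i),\qquad u_i(t)=2^{-i}u(t/T_i),\qquad w_i(t)=4^{-i}T_i\,w(t/T_i).$$
With $\rho=4^{-d-1}\epsilon_{d+1}$, define
$$\gamma=\Big(\xi_1,\dots,\xi_d,\ \rho t+\sum_{i=1}^dw_i\Big),\qquad\eta=(-u_1,\dots,-u_d,1).$$

Let $M_i=4^{-i}\epsilon_i\min(r,\epsilon_iT_i)$. By (13),
$$\eta(t)^\top\big(\gamma(s)-\gamma(t)\big)\ge\sum_{i=1}^d(M_i-M_{i+1})+\rho r\ge M_1 .$$
This is (7) with $r_0=\epsilon_1T_1$.

We also have $\|\eta\|^2\le7/3$ and $\|\dot\gamma\|^2\le\frac13+(\frac23+\rho)^2\le1$. Finally, $\rho T\le1/2$, and all the periodic terms of $\gamma$ tend to zero uniformly as $T_1\to0$. For small $T_1$ we thus have $\|\gamma\|\le1$ on $[0,T]$ and $r_0\le1$. ∎
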